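# Memory and $\mathcal L_2$ gain of static state feedback for linear distributed delay systems with a long input delay

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much state history a static linear time-invariant feedback needs to stabilize a linear distributed delay system with input delay $h$, and what $\mathcal L_2$ gain it can then reach. The results are asymptotic as $h\to\infty$, for any fixed retarded plant that is spectrally stabilizable, exponentially unstable and has $p$ independent inputs. Let $\sigma(h)$ be the Hankel norm of $\sum e^{\lambda_ih}/(s+\lambda_i)$, summed over the characteristic roots with positive real part. The shortest stabilizing memory is $\sigma(h)/p+O(h)$, which is exponential in $h$. With memory $\theta\sigma(h)/p$, where $\theta>1$ is fixed, the least gain $\gamma$ from an input disturbance to the control signal satisfies $\ln\gamma\sim\frac{\sigma(h)}{2ph}\,\theta\ln\frac{\theta}{\theta-1}$. With unlimited memory $\ln\gamma\sim\frac{\sigma(h)}{2ph}$, so the gain is doubly exponential in $h$.

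## 1. Introduction

Static state feedback is the usual controller in Liapunov-Krasovskiĭ synthesis for distributed delay systems (DDS). Feng and Nguang [1] obtained linear matrix inequalities (LMIs) for memoryless dissipative feedback when the kernels are built from polynomials, exponentials and trigonometric functions. Input delays were included in [2], related static designs appear in [3, 4], and feedback from the whole state history is designed in [5]. These synthesis conditions are sufficient. When they fail, one does not know whether the functional was too poor or whether no controller of the chosen form exists.

Without input delay, every spectrally stabilizable plant is stabilized by a static feedback whose memory equals the plant delay [6]. With an input delay $h$, predictor feedback succeeds [7]. However, a predictor feeds back its own past output, and implementing this recursion can destroy stability [8]. It is therefore natural to ask what can be done with the state history alone.

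Partial answers are known. The plant $\dot x=ax+u(t-h)$ with $a>0$ admits proportional stabilization only for $ah<1$, and PID stabilization only for $ah<2$ [9]. Necessary conditions for controllers with several delays are given in [10]. The depth of delayed feedback for scalar discrete-time maps is optimized in [11] through nonnegative trigonometric polynomials.

A static feedback with memory is a stable controller, so the question also belongs to strong stabilization [12]. In that theory the controller order is not bounded by the plant order [13], and scalar sensitivity problems are treated by interpolating a logarithm [14, 15]. We are not aware of an earlier determination of the memory that an input delay requires, or of its trade-off with performance, even for a scalar plant.

In this paper we find both for long input delays, for every exponentially unstable and spectrally stabilizable retarded DDS. To leading order the answers depend on the plant only through its unstable roots and its number of independent inputs. They limit every method for designing such feedback, and we construct feedbacks that attain them. Performance is measured by the $\mathcal L_2$ gain from an input disturbance to the control signal.

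The key observation is that memory and gain each impose a linear inequality on the logarithm of the characteristic function. The main work is to show that this scalar convex relaxation is asymptotically lossless. Besides the logarithmic transformation of [14], we use the theorems of Nehari [16] and Pick [17], the duality behind Kreĭn's extension theorem [18], and the centre-of-mass discretization of logarithmic potentials [19].

Section 2 formulates the problem and gives the lemmas. Section 3 contains the two main theorems. Examples follow in Section 4 and conclusions in Section 5. Two proofs are placed in the appendices.

**Notation:** $\mathbb C_+:=\{s:\operatorname{Re}s\ge0\}$ and $\hat g(s):=\int g(t)e^{-st}\mathsf dt$. The supremum norm on the imaginary axis is $\|\cdot\|_\infty$. The set $\mathcal M_L$ consists of the Laplace transforms of finite real measures, scalar or matrix valued, on $[0,L]$. For $\varrho\in\mathcal L_1(-\infty,0)$, $\|\varrho\|_H$ is the norm of the operator on $\mathcal L_2(0,\infty)$ with kernel $\varrho(-t-t')$. Except in limits with respect to $s$, the constants $C,c>0$ and those implied by $O(\cdot)$ are independent of $h$ and of the feedback, and $h\to\infty$.

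## 2. Preliminaries and Problem Formulations

Consider the plant of [1] with a delayed input and a matched disturbance,

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2x(t-r)+\int_{-r}^0\widetilde A_3(\tau)x(t+\tau)\mathsf d\tau+B\big[u(t-h)+w(t)\big],\\
z(t)&=u(t),
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t),w(t)\in\mathbb R^p$, and $\widetilde A_3$ is any integrable kernel. A *static feedback with memory $\ell$* is

$$
u(t)=\int_{[0,\ell]}\mathsf K(\mathsf d\tau)\,x(t-\tau),\tag{2}
$$

where $\mathsf K$ is a finite real matrix measure with transform $K\in\mathcal M_\ell$. This allows any number of pointwise delays, any integrable kernel, and gains of any size.

Put $\Delta(s):=sI-A_1-A_2e^{-sr}-\int_{-r}^0\widetilde A_3(\tau)e^{s\tau}\mathsf d\tau$ and $P:=\Delta^{-1}B$. The closed loop is exponentially stable if and only if

$$
\chi:=\det(\Delta-e^{-sh}BK)=\det\Delta\cdot\det(I-e^{-sh}KP)\tag{3}
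$$

has no zero in $\mathbb C_+$ [20]. Its $\mathcal L_2$ gain from $w$ to $z$ is then $\gamma(K):=\|K(\Delta-e^{-sh}BK)^{-1}B\|_\infty$. Equivalently, $\gamma(K)=\|S-I\|_\infty$, where $S:=(I-e^{-sh}KP)^{-1}$.

Let $\ell^*(h)$ be the infimum of the memories of stabilizing feedbacks. Let $\gamma^*(h,\ell)$ be the infimum of $\gamma(K)$ over stabilizing $K\in\mathcal M_\ell$, and set $\gamma^*(h,\infty):=\inf_\ell\gamma^*(h,\ell)$.

**Assumption 1.** $\operatorname{rank}B=p$, $\operatorname{rank}[\Delta(s)\ \ B]=n$ for all $s\in\mathbb C_+$, and $\det\Delta$ has a zero with positive real part.

**Remark 1.** The second condition is spectral stabilizability, which is necessary for stabilization by any controller. The pair $(A_1,B)$ need not be controllable.

Let $\lambda_1,\dots,\lambda_\nu$ be the zeros of $\det\Delta$ in $\mathbb C_+$, repeated according to multiplicity, and let $a:=\max_i\operatorname{Re}\lambda_i>0$. Define

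$$
\psi(t):=\sum_{\operatorname{Re}\lambda_i>0}e^{\lambda_it},\qquad \sigma=\sigma(h):=\|\psi(h+\cdot)\|_H.\tag{4}
$$

Explicitly, $\sigma^2$ is the largest eigenvalue of $\mathsf E^*\Pi\mathsf E\overline\Pi$, where $\mathsf E=\operatorname{diag}(e^{\lambda_ih})$ and $\Pi=[(\bar\lambda_i+\lambda_k)^{-1}]$ are indexed by the roots in (4). The functions $\psi(h+\cdot)$ lie in a fixed finite-dimensional space $\mathcal X$ of real exponential sums on $(-\infty,0)$. Equivalence of norms on $\mathcal X$ gives $ce^{ah}\le\sigma\le Ce^{ah}$.

We also need

$$
b(s):=\prod_{i=1}^\nu\frac{s-\lambda_i}{s+1},\qquad \psi_0(t):=\sum_{i=1}^\nu\big(e^{\lambda_it}-e^{-t}\big),\qquad g_0(t):=-\frac{\psi_0(t)}t\quad(t>0).
$$

Then $\log b=\hat g_0$ for $\operatorname{Re}s>a$, and $\psi_0-\psi$ is bounded on $(0,\infty)$. Splitting the integral at $h/2$ shows that

$$
\int_0^h\Big|g_0(t)+\frac{\psi(t)}h\Big|\mathsf dt=O(\sigma/h^2).\tag{5}
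$$

Finally, let $T$ be the operator on $\mathcal L_2(0,h)$ with kernel $\psi_0(|t-t'|)$, and put $\Lambda(h):=-\inf_{\|\phi\|=1}\langle T\phi,\phi\rangle$.

The first two lemmas are forms of classical results.

**Lemma 1.** *(a) If $\varrho\in\mathcal L_1(\mathbb R)$, then $\|\varrho|_{(-\infty,0)}\|_H\le\|\hat\varrho\|_\infty$.*

*(b) For every $\epsilon>0$ there are $C,c>0$ such that, for every $h$, the function $\psi(h+t)/\sigma$, $t<0$, has a real extension $\varrho$ to $\mathbb R$ with $|\varrho(t)|\le Ce^{-c|t|}$ and $\|\hat\varrho\|_\infty\le1+\epsilon$.*

*Proof.* Up to a reflection, the Hankel operator is a compression of convolution by $\varrho$. This gives (a).

For (b), take $\varrho_-\in\mathcal X$ with $\|\varrho_-\|_H=1$. Nehari's theorem for rational functions [16] gives a real, proper, stable rational $Y$ with $\|\hat\varrho_-+Y\|_\infty=1$. The function

$$
\hat\varrho_-+\frac{\Omega}{s+\Omega}Y=\frac{\Omega}{s+\Omega}(\hat\varrho_-+Y)+\frac{s}{s+\Omega}\hat\varrho_-
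$$

has norm below $1+\epsilon$ for large $\Omega$, and it is the transform of an exponentially decaying extension of $\varrho_-$. The same values on $t>0$ serve for a neighbourhood of $\varrho_-$ in $\mathcal X$. Finitely many such neighbourhoods cover the unit sphere. ■

**Lemma 2.** *Let $\kappa\ge0$, and let $Q$ be holomorphic in the unit disc with*

$$
Q(0)=0,\qquad \operatorname{Re}Q(\zeta)\ge-\kappa,\qquad \operatorname{Re}\zeta Q'(\zeta)\le\tfrac12.\tag{6}
$$

*Then $|Q'(0)|\le1-e^{-2\kappa}$. Some such $Q$ with real coefficients has $Q'(0)=-(1-e^{-2\kappa})$.*

*Proof.* Conditions (6) say that $\zeta e^{-2Q(\zeta)}=\zeta-2Q'(0)\zeta^2+\cdots$ is starlike and bounded by $M=e^{2\kappa}$. By Pick's theorem [17], a univalent function $\zeta+a_2\zeta^2+\cdots$ bounded by $M$ has $|a_2|\le2(1-1/M)$. The value $a_2=2(1-1/M)$ is attained by the map onto the disc of radius $M$ slit along part of the negative axis. That map is starlike and has real coefficients. ■

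**Lemma 3.** $\Lambda(h)=\sigma(h)+O(h)$.

*Proof.* See Appendix A. ■

The next lemma passes from a feedback to a scalar function obeying two linear inequalities.

**Lemma 4.** *There is a constant $C_0$ with the following property. Let $h\ge1$, let $K\in\mathcal M_\ell$ be stabilizing, and put $L:=p\ell+C_0h$ and $\Gamma:=p\ln(1+\gamma(K))$. Then there is a real $g$ with $(1+t)g\in\mathcal L_2(0,\infty)$ and $g=g_0$ on $(0,h)$ such that, for almost all $\omega$,*

$$
m(\omega):=L+2\operatorname{Re}\hat g'(j\omega)\ge0,\qquad v(\omega):=\Gamma+\operatorname{Re}\hat g(j\omega)-\ln|b(j\omega)|\ge0.\tag{7}
$$

*Proof.* In coordinates where $B=[0\ \ I_p]^\top$, the feedback enters only $p$ rows of the determinant (3). Hence $\chi=s^n+\sum_{i<n}s^i\mu_i(s)$ with $\mu_i\in\mathcal M_{L_0}$ and $L_0=p(h+\ell)+nr$.

The function $\Theta(s)=e^{-sL_0}\chi(-s)/\chi(s)$ is therefore holomorphic and bounded on $\mathbb C_+$. It is unimodular on the axis, so $|\Theta|\le1$ on $\mathbb C_+$. Thus $\operatorname{Re}(\Theta'/\Theta)\le0$ on the axis, which reads

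$$
L_0+2\operatorname{Re}\frac{\chi'(j\omega)}{\chi(j\omega)}\ge0.\tag{8}
$$

The function $\chi_1:=\det\Delta/b$ is entire and zero-free on $\mathbb C_+$, and $\chi_1'/\chi_1$ is bounded there. Let $q:=\log(\chi/\chi_1)$, with the branch vanishing at infinity. Both $q$ and $q'$ are $O(1/|s|)$ as $|s|\to\infty$ in $\mathbb C_+$. By the Paley-Wiener theorem, $q=\hat g$ with $g$ real and $(1+t)g\in\mathcal L_2$.

For large $\operatorname{Re}s$, (3) gives
$$q-\log b=\log\det(I-e^{-sh}KP)=O(e^{-h\operatorname{Re}s}/|s|).$$
Hence $g=g_0$ on $(0,h)$, again by Paley-Wiener. The first inequality in (7) follows from (8). The second follows from $|e^q/b|=|\det S|^{-1}\ge(1+\gamma(K))^{-p}$ on the axis. ■

The converse is the central step. It realizes any approximate solution of the scalar inequalities by a feedback, sharing the cost equally among the $p$ inputs.

**Lemma 5.** *Under Assumption 1 there is a constant $C$, depending only on the plant, with the following property. Let $h\ge1$, $E\ge1$, $L\ge\sigma/2$ and $\Gamma\ge0$. Let $g\in\mathcal L_1(0,\infty)$ be real, let $\varphi(\omega):=\operatorname{Im}\hat g(j\omega)$ be continuously differentiable, and suppose that*

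$$
\varphi'(\omega)\ge-\frac L2,\qquad \operatorname{Re}\hat g(j\omega)\ge-\Gamma\quad(\omega\in\mathbb R),\qquad \int_0^h|g-g_0|\,\mathsf dt\le E.\tag{9}
$$

*Then there is a stabilizing feedback (2) with a smooth kernel such that*

$$
\ell\le\frac Lp+ChE,\qquad \ln(1+\gamma(K))\le\frac\Gamma p+C\Big(E+h+\frac L{hE}\Big).\tag{10}
$$

*Proof.* See Appendix B. ■

## 3. Main Results on Controller Synthesis

We first consider stabilization alone.

**Theorem 1.** *For a fixed plant (1) satisfying Assumption 1,*

$$
\ell^*(h)=\frac{\sigma(h)}p+O(h)\qquad\text{as }h\to\infty.\tag{11}
$$

*Proof.* By Lemma 3 it suffices to prove (11) with $\Lambda$ in place of $\sigma$. Part 1 gives the lower bound and Part 2 the upper bound.

*Part 1.* Let $K\in\mathcal M_\ell$ be stabilizing, and take $g$ from Lemma 4. The function $\hat g'$ is the transform of $-tg(t)$, which equals $\psi_0$ on $(0,h)$. For $\phi\in\mathcal L_2(0,h)$, Plancherel's theorem gives

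$$
0\le\frac1{2\pi}\int|\hat\phi(j\omega)|^2m(\omega)\mathsf d\omega=L\|\phi\|^2+\langle T\phi,\phi\rangle.\tag{12}
$$

Hence $p\ell+C_0h\ge\Lambda$.

*Part 2.* Let $h\ge1$ be so large that $\Lambda\ge\sigma/2$. For real odd $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi'\ge-\Lambda/2$, put

$$
g_\varphi(t):=-\frac1\pi\int\varphi(\omega)\sin\omega t\,\mathsf d\omega,\qquad t>0.
$$

Then $g_\varphi\in\mathcal L_1$ and $\operatorname{Im}\hat g_\varphi(j\omega)=\varphi(\omega)$. These functions form a convex set. We claim that $g_0$ lies in its closure in $\mathcal L_1(0,h)$.

Otherwise there is a real $k\in\mathcal L_\infty(0,h)$ with

$$
\sup_\varphi\int_0^hkg_\varphi\,\mathsf dt<\int_0^hkg_0\,\mathsf dt.\tag{13}
$$

Let $\Phi(\omega):=\int_0^hk(t)\,t^{-1}(\cos\omega t-1)\mathsf dt$. This is an even entire function of exponential type at most $h$. Integration by parts gives $\int_0^hkg_\varphi=-\frac1\pi\int\varphi'\Phi$.

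Take an even $\beta\in C_c^\infty$ with $0\le\beta\le1$. Let $\varphi'$ be $-\Lambda\beta/2$ plus narrow symmetric nonnegative bumps at $\pm\omega_0$, chosen so that $\int\varphi'=0$. Shrinking the bumps shows that the supremum in (13) is at least $\frac\Lambda{2\pi}\int\beta\,(\Phi-\Phi(\omega_0))$. Optimizing first over $\omega_0$ and then over $\beta$, we find that it is at least $\frac\Lambda{2\pi}\int(\Phi-\inf\Phi)$. In particular, $\inf\Phi$ is finite and $\Phi-\inf\Phi$ is integrable.

A nonnegative integrable entire function of exponential type at most $h$ has the form $|\hat\phi(j\omega)|^2$ with $\phi\in\mathcal L_2(0,h)$, by the Fejér-Riesz-Akhiezer theorem [21]. Apply this to $\Phi-\inf\Phi$. The supremum in (13) is then at least $\Lambda\|\phi\|^2$.

Let $\alpha$ be the autocorrelation of $\phi$, so that $\Phi-\inf\Phi=2\int_0^h\alpha(t)\cos\omega t\,\mathsf dt$. Differentiating in $\omega$ gives $k=2t\alpha$. Therefore

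$$
\int_0^hkg_0\,\mathsf dt=-2\int_0^h\alpha\psi_0\,\mathsf dt=-\langle T\phi,\phi\rangle\le\Lambda\|\phi\|^2,
$$

which contradicts (13).

Some $g_\varphi$ thus satisfies (9) with $L=\Lambda$, $E=1$ and a finite $\Gamma$. Lemma 5 gives $\ell^*\le\Lambda/p+Ch$. ■

**Remark 2.** Part 1 also gives an infeasibility test at every delay. Suppose $A_2=0$ and $\widetilde A_3=0$. Then (8) holds with $L_0=p(h+\ell)$, and the inverse transform of $\chi'/\chi$ equals $\operatorname{tr}e^{A_1t}$ on $(0,h)$. As in (12), stabilization with memory $\ell$ requires

$$
p(h+\ell)\int_0^h\boldsymbol f\boldsymbol f^\top\mathsf dt+\int_0^h\!\!\int_0^h\operatorname{tr}\big(e^{A_1|t-t'|}\big)\boldsymbol f(t)\boldsymbol f^\top(t')\,\mathsf dt\,\mathsf dt'\succeq0\tag{14}
$$

for every vector $\boldsymbol f$ of real square integrable functions. This is an LMI in $\ell$, and its first integral is the Gram matrix used in the inequality of [1].

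### 3.1. Controller synthesis with an $\mathcal L_2$ gain constraint

We now add the $\mathcal L_2$ gain case of the dissipativity constraint in [1]. The next theorem gives the trade-off between memory and gain.

**Theorem 2.** *Fix a plant (1) satisfying Assumption 1 and a number $\theta>1$. As $h\to\infty$,*

$$
\ln\gamma^*\Big(h,\frac{\theta\sigma(h)}p\Big)=(1+o(1))\,\frac{\sigma(h)}{2ph}\;\theta\ln\frac\theta{\theta-1},\tag{15}
$$

$$
\ln\gamma^*(h,\infty)=(1+o(1))\,\frac{\sigma(h)}{2ph}.\tag{16}
$$

*Proof.* Part 1 obtains the lower bounds by wrapping the inequalities (7) around a circle. Part 2 obtains the upper bounds from the extremal function of Lemma 2.

*Part 1.* Let $W_0$ be the convolution of the Fejér probability density with $\frac12e^{-|\omega|}$. Then $|W_0'|\le W_0\le\frac12$, and

$$
\int W_0(\omega)e^{j\omega t}\mathsf d\omega=\eta(t):=\frac{\max(1-|t|,0)}{1+t^2}.
$$

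Let $h>1$, let $K$ be stabilizing, and take $g,m,v$ from Lemma 4. For a frequency $\omega_0$ to be chosen, set $W(\omega):=\sqrt h\,W_0(\sqrt h(\omega-\omega_0))$ and

$$
m_k:=\int We^{jkh\omega}m\,\mathsf d\omega,\qquad v_k:=\int We^{jkh\omega}v\,\mathsf d\omega.
$$

By (7), each sequence is the moment sequence of a positive measure on the unit circle.

The function $\ln|b(j\omega)|$ is integrable, so it contributes $O(\sqrt h)$ to each $v_k$. The moments $m_0$ and $v_0$ involve $g$ only on $(0,\sqrt h)$, where $g=g_0$. Hence

$$
m_0=L+o(\sigma),\qquad v_0=\Gamma+o(\sigma/h),\tag{17}
$$

uniformly in $K$ and $\omega_0$.

For $k\ge1$, put $\eta_k(t):=\eta((t-kh)/\sqrt h)\,e^{-j\omega_0(t-kh)}$, which is supported in $t>0$. Plancherel's theorem gives

$$
m_k=-\int tg\eta_k\,\mathsf dt,\qquad v_k=\frac12\int g\eta_k\,\mathsf dt+O(\sqrt h),
$$

$$
\int W'e^{jkh\omega}v\,\mathsf d\omega=\frac j2\int(t-kh)g\eta_k\,\mathsf dt+O(h).
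$$

The left side of the last identity has modulus at most $\sqrt h\,v_0$, since $v\ge0$ and $|W'|\le\sqrt h\,W$. Consequently

$$
|m_k+2khv_k|\le2\sqrt h\,v_0+O(kh^{3/2}).\tag{18}
$$

As a function of $\omega_0$, the integral $\int g\eta_1$ is the Fourier transform of $g(h+t)\eta(t/\sqrt h)$. On $t<0$ this function differs from $-\psi(h+t)/h$ by $O(\sigma h^{-3/2})$ in $\mathcal L_1$, by (5) and the Lipschitz continuity of $\eta$. By Lemma 1(a), we can therefore choose $\omega_0$ so that

$$
2|v_1|\ge(1-o(1))\,\sigma/h.\tag{19}
$$

Since $v_0\ge|v_1|$, (17) and (19) give $\Gamma\ge(1-o(1))\sigma/(2h)$ whatever the memory. This is the lower bound in (16).

Now let $\ell=\theta\sigma/p$, so that $L/\sigma\to\theta$. Consider any sequence of delays $h\to\infty$ and stabilizing feedbacks along which $h\Gamma/L$ has a finite limit $\kappa$. After passing to a subsequence, $m_k/L\to\mathsf m_k$ and $hv_k/L\to\mathsf v_k$ for every $k$. The limits are again moments of positive measures. By (17)–(19),

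$$
\mathsf m_0=1,\qquad \mathsf v_0=\kappa,\qquad \mathsf m_k=-2k\mathsf v_k\ \ (k\ge1),\qquad 2|\mathsf v_1|\ge1/\theta.
$$

Put $Q(\zeta):=2\sum_{k\ge1}\mathsf v_k\zeta^k$. The functions $\kappa+\operatorname{Re}Q$ and $1-2\operatorname{Re}\zeta Q'$ are Poisson integrals of positive measures, so (6) holds. Lemma 2 gives $1/\theta\le1-e^{-2\kappa}$, that is, $\kappa\ge\frac12\ln\frac\theta{\theta-1}$. This is the lower bound in (15).

*Part 2.* Fix $\theta_1\in(1,\theta)$ and $\kappa>\frac12\ln\frac{\theta_1}{\theta_1-1}$. Rescale the argument of the extremal function in Lemma 2 so that its derivative at zero is $-1/\theta_1$. The new function is holomorphic on a closed disc $|\zeta|\le1+\epsilon$ and satisfies the inequalities (6) strictly there. So does a Taylor polynomial $Q(\zeta)=\sum_{k\ge1}Q_k\zeta^k$ of sufficiently high degree. It has real coefficients, $Q_1=-1/\theta_1$, and it does not depend on $h$.

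Take $\varrho$ from Lemma 1(b) for this $\epsilon$, and define on $\mathbb R$

$$
\tilde g(t):=\frac{\theta_1\sigma}h\sum_{k\ge1}Q_k\,\varrho^{*k}(t-kh),
$$

where $\varrho^{*k}$ is the $k$-fold convolution. The Fourier transform of $\tilde g$ is $\frac{\theta_1\sigma}hQ(\zeta)$ with $\zeta=e^{-j\omega h}\hat\varrho(j\omega)$, and $|\zeta|\le1+\epsilon$. Its real part is therefore at least $-\kappa\theta_1\sigma/h$. Since $\mathsf d\zeta/\mathsf d\omega=-jh\zeta+O(1)$, the derivative of its imaginary part is

$$
-\theta_1\sigma\operatorname{Re}\zeta Q'(\zeta)+O(\sigma/h)\ \ge\ -\tfrac12\theta_1\sigma-O(\sigma/h).
$$

Let $g$ be the restriction of $\tilde g$ to $t>0$. The uniform decay of $\varrho$ gives $\int_{-\infty}^0(1+|t|)|\tilde g|\,\mathsf dt=O(\sigma e^{-ch})$. Restriction thus changes the transform and its derivative by $O(\sigma e^{-ch})$.

On $(0,h)$ the term $k=1$ equals $-\psi(t)/h$, and the other terms have $\mathcal L_1$ norm $O(\sigma e^{-ch})$. In view of (5), conditions (9) hold for large $h$ with

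$$
L=\theta_1\sigma+\frac{C\sigma}h,\qquad \Gamma=\frac{\kappa\theta_1\sigma}h+\frac{C\sigma}{h^2},\qquad E=\frac{C\sigma}{h^2}.
$$

Lemma 5 yields a stabilizing feedback with memory at most $\theta_1\sigma/p+O(\sigma/h)$, which is below $\theta\sigma/p$ for large $h$. Its gain satisfies

$$
\ln(1+\gamma(K))\le(1+o(1))\,\frac{\kappa\theta_1\sigma}{ph}.
$$

Letting $\kappa$ decrease to its lower limit and $\theta_1$ increase to $\theta$ proves (15). Since $\theta\ln\frac\theta{\theta-1}\to1$ as $\theta\to\infty$, the upper bound in (16) follows. ■

**Remark 3.** Stability persists, and the gain varies continuously, under small $\mathcal L_1$ changes of the feedback kernel. Both theorems therefore remain true if (2) is restricted to polynomial kernels, which belong to the class considered in [1].

**Remark 4.** By the small gain theorem, $1/\gamma(K)$ is the stability margin against dynamic multiplicative input uncertainty. By (16), this margin is doubly exponentially small for every static feedback. In contrast, a predictor for the unstable part $(A_u,B_u)$ of the plant, defined in Appendix B, has gain $O(\|e^{A_uh}\|)$. The second exponential is thus the price of not feeding back past inputs.

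**Remark 5.** The lower bounds extend to stable finite-dimensional controllers. Let $K$ be proper, stable, rational and stabilizing, with pole polynomial $d_K$ of degree $n_K$. Applying (8) to $d_K\chi$ gives $m+2\operatorname{Re}(d_K'/d_K)\ge0$ with $\ell=0$, while $v\ge0$ is unchanged. On the axis, $\operatorname{Re}(d_K'/d_K)$ is nonnegative with integral $\pi n_K$, and $|\hat\phi|^2\le h\|\phi\|^2$. The computation (12) then yields $n_K\ge\sigma(h)/h-O(1)$. The lower bound in (16) used only $v\ge0$, so it holds for these controllers too.

## 4. Numerical Examples

The numbers below are evaluations of the formulas above. No simulation is involved.

### 4.1. Stabilization of a scalar system

Consider $\dot x(t)=x(t)+u(t-h)$, for which $\sigma=e^h/2$. For $h>2$, let $\mu\in(0,1)$ solve $\mu=\tanh(\mu h/2)$. Then $\sinh\mu(t-h/2)$ is an eigenfunction of the kernel $e^{|t-t'|}$ on $(0,h)$, with eigenvalue $-2/(1-\mu^2)$. By (14), every stabilizing feedback has $\ell\ge2/(1-\mu^2)-h$.

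| $h$ | 3 | 5 | 10 |
|---|---|---|---|
| Lower bound on $\ell$, rounded down | 4.6 | 65 | 10994 |
| Leading term $e^h/2$ | 10.0 | 74.2 | 11013 |

The bound tends to zero as $h$ decreases to $2$, the PID threshold mentioned in Section 1.

### 4.2. Controller synthesis for a distributed delay system

Consider

$$
\dot x_1(t)=\frac1{1-e^{-1}}\int_{-1}^0x_1(t+\tau)\mathsf d\tau+u_1(t-h)+w_1(t).
$$

A characteristic root in $\mathbb C_+$ has modulus at most $(1-e^{-1})^{-1}<\pi$, and the imaginary part of the characteristic equation then forces it to be real. By monotonicity, the only such root is the simple root $s=1$. Hence $\ell^*=e^h/2+O(h)$ and $\ln\gamma^*(h,\infty)\sim e^h/(4h)$. By (15), using $1.1$, $2$ or $10$ times the minimal memory multiplies this logarithm asymptotically by $2.64$, $1.39$ or $1.05$.

Now append the decoupled stable channel $\dot x_2(t)=-x_2(t)+u_2(t-h)+w_2(t)$. The new actuator has no direct effect on the unstable mode. Nevertheless $p=2$, so the minimal memory and the logarithm of the least gain are both asymptotically halved. The feedback can write a signal into the second channel and read it back later.

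## 5. Conclusion

For exponentially unstable, spectrally stabilizable retarded DDS with a long input delay, we have determined the minimal memory of static linear time-invariant state feedback up to $O(h)$. We have also found the leading term of the logarithm of its optimal gain from an input disturbance to the control, at every fixed multiple $\theta>1$ of that memory and with unlimited memory. One Hankel norm and the number of inputs govern both quantities. Exact values at a fixed delay, other supply rates and output feedback are not treated.

## Appendix A. Proof of Lemma 3

*Proof.* Let $H$ be the finite-rank operator on $\mathcal L_2(0,h)$ with kernel $\psi(t-t')$. The function $\psi_0(|t|)-\psi(t)-\psi(-t)$ is bounded, so $\|T-H-H^*\|=O(h)$.

The reflection $t\mapsto h-t$ turns the kernel of $H$ into $\psi(h-t-t')$ on $(0,h)^2$. On the rest of the positive quadrant this kernel has $\mathcal L_2$ norm $O(1)$. Hence $\alpha:=\|H\|=\sigma+O(1)$.

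The kernel of $H^2$ is
$$\sum_{i,k}e^{\lambda_it}e^{-\lambda_kt'}\int_0^he^{(\lambda_k-\lambda_i)\tau}\mathsf d\tau,$$
summed over the roots in (4). Each term has norm $O(he^{ah})$, so $\delta:=\|H^2\|/\alpha=O(h)$. Moreover,

$$
\|HH^*+H^*H\|=\left\|\begin{bmatrix}H^*H&H^{*2}\\H^2&HH^*\end{bmatrix}\right\|\le\alpha^2+\alpha\delta.
$$

Thus $\|H+H^*\|^2\le\alpha^2+3\alpha\delta$, which gives $\Lambda\le\sigma+O(h)$.

Conversely, take unit vectors with $H\phi_1=\alpha\phi_2$ and $H^*\phi_2=\alpha\phi_1$. Then $\|H\phi_2\|\le\delta$, $\|H^*\phi_1\|\le\delta$ and $|\langle\phi_1,\phi_2\rangle|\le\delta/\alpha$. For large $h$, the vector $\phi=\phi_1-\phi_2$ satisfies $\|\phi\|\ge1$ and $\|(H+H^*)\phi+\alpha\phi\|\le2\delta$. Hence $\Lambda\ge\sigma-O(h)$. ■

## Appendix B. Proof of Lemma 5

*Proof.* For transforms of measures on $[0,\infty)$ of at most exponential growth, write $f\equiv\tilde f$ if the measures agree on $[0,h)$. This relation respects sums, products and exponentials. Fix a smooth even $\beta$ with $0\le\beta\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

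Steps 1 and 2 construct a zero-free scalar $f\equiv b^{1/p}$ of finite memory. Steps 3–5 turn it into a feedback.

*Step 1: placing the zeros.* The odd extension of $g$ has Fourier transform $2j\varphi$. Multiplying it by $\beta(\omega/\Omega)$ changes $g$ arbitrarily little in $\mathcal L_1$ when $\Omega$ is large, and lowers the bound on $\varphi'$ arbitrarily little. After adding $1$ to each of $L$, $\Gamma$ and $E$, we may therefore assume that $\varphi$ has compact support. The Schwarz formula then gives

$$
\hat g(s)=\frac j\pi\int\frac{\varphi(\omega)}{s-j\omega}\mathsf d\omega,\qquad\operatorname{Re}s>0.\tag{B.1}
$$

Put $L_1:=L/p+hE$ and

$$
N(\omega):=\frac{L_1\omega}{2\pi}+\frac{\varphi(\omega)}{p\pi},\qquad \omega_k:=\int_{k-1/2}^{k+1/2}N^{-1}(y)\,\mathsf dy\quad(k\in\mathbb Z).
$$

The function $N$ is odd with $N'\ge hE/(2\pi)$, so the inverse function $N^{-1}$ exists. We have $\omega_{-k}=-\omega_k$, and $\omega_k=2\pi k/L_1$ for large $|k|$. Thus

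$$
R(s):=\prod_k\frac{s-j\omega_k}{s-2\pi jk/L_1}
$$

is a real rational function with $R(\infty)=1$.

Let $N_1$ be the step function that jumps from $k-\frac12$ to $k+\frac12$ at $\omega_k$. Define $N_0$ in the same way with jumps at $2\pi k/L_1$. Then $\log R(s)=j\int(N_1-N_0)(s-j\omega)^{-1}\mathsf d\omega$.

Each cell $N^{-1}([k-\frac12,k+\frac12])$ has length at most $2\pi/(hE)$. On it, $|N_1-N|\le1$, and $N_1-N$ has integral zero by the choice of $\omega_k$. The same statements hold for $N_0-L_1\omega/(2\pi)$ on the cells of the linear function $L_1\omega/(2\pi)$. The two constructions coincide for large $|\omega|$. Hence

$$
(N_1-N)-\Big(N_0-\frac{L_1\omega}{2\pi}\Big)=Z'
$$

for a compactly supported $Z$ with $|Z|\le4\pi/(hE)$. Using (B.1) and integrating by parts,

$$
\Big|\log R(s)-\frac{\hat g(s)}p\Big|\le\int\frac{|Z(\omega)|}{|s-j\omega|^2}\mathsf d\omega\le\frac{4\pi^2}{hE\operatorname{Re}s}.\tag{B.2}
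$$

Define $f_1(s):=(1-e^{-1-sL_1})\,R(s+1/L_1)$. The poles of $R$ are simple and lie at zeros of $1-e^{-sL_1}$, so partial fractions give $f_1\in\mathcal M_{L_1}$. Since $L_1\ge h$, we have $f_1\equiv R(s+1/L_1)$. The bound $\operatorname{Re}\hat g\ge-\Gamma$ extends to $\mathbb C_+$ by the maximum principle, so (B.2) gives

$$
\ln|f_1|\ge-\frac\Gamma p-1-\frac{4\pi^2L_1}{hE}\quad\text{on }\mathbb C_+.\tag{B.3}
$$

*Step 2: removing the error on $[0,h)$.* Set

$$
\mathcal E(s):=\frac1p\int_0^h\big(g_0(t)-e^{-t/L_1}g(t)\big)e^{-st}\mathsf dt+\Big(\frac{\hat g}p-\log R\Big)\Big(s+\frac1{L_1}\Big).
$$

Then $f_1e^{\mathcal E}\equiv b^{1/p}:=e^{\hat g_0/p}$. On $\mathbb C_+$ the first term is bounded by $E+L_1^{-1}\int_0^h|\psi_0|$, which is at most $CE$ because $L_1\ge\sigma/(2p)$. Together with (B.2), this gives $|\mathcal E|\le CE$ on $\operatorname{Re}s\ge1/h$. The inverse transform of $\mathcal E$ is integrable.

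For an integer $J\ge1$, write $e^{\mathcal E/J}-1=\hat y$, where $y\in\mathcal L_1(0,\infty)$, and put $y_1(t):=\beta(t/h)y(t)$. Write $e^t\beta(t)=\int\rho(\xi)e^{j\xi t}\mathsf d\xi$, where $\rho$ is a fixed Schwartz function. Then

$$
\hat y_1(s)=\int\rho(\xi)\,\hat y\Big(s+\frac{1-j\xi}h\Big)\mathsf d\xi,\qquad s\in\mathbb C_+.
$$

We can therefore choose $J\le CE$ so that $|\hat y_1|\le\frac12$ on $\mathbb C_+$. Since $1+\hat y_1\equiv e^{\mathcal E/J}$, the function $f:=f_1(1+\hat y_1)^J$ satisfies

$$
f\in\mathcal M_{L_1+2hJ},\qquad f\equiv b^{1/p},\qquad |f|\ge2^{-J}|f_1|\ \text{ on }\mathbb C_+.\tag{B.4}
$$

Moreover, $f(s)-(1-e^{-1-sL_1})\to0$ as $|s|\to\infty$ in $\mathbb C_+$.

*Step 3: factoring the plant.* The spectral decomposition of retarded equations [20, Chapter 7] provides real matrices $A_u,\Psi_0$ and a matrix $\Psi\in\mathcal M_r$ such that

$$
\det(sI-A_u)=\prod_{i=1}^\nu(s-\lambda_i),\qquad (sI-A_u)\Psi(s)=\Psi_0\Delta(s).
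$$

Here $\Psi$ gives the coordinates of the projection of the state history onto the modes $\lambda_i$. With $B_u:=\Psi_0B$, spectral stabilizability is equivalent to controllability of $(A_u,B_u)$ [6].

Take a right coprime polynomial factorization $(sI-A_u)^{-1}B_u=N_uD_u^{-1}$ with $D_u$ column reduced, and polynomial matrices satisfying $X_1N_u+X_2D_u=I$ [22]. Let $\nu_i$ be the column degrees of $D_u$, let $D_\infty$ be its leading column coefficient matrix, and let $B^\dagger B=I$. Put

$$
\Xi:=D_\infty\operatorname{diag}\big((s+1)^{\nu_i}\big),\qquad D:=D_u\Xi^{-1},\qquad X:=\Xi\,(X_1\Psi+X_2B^\dagger\Delta).
$$

Since $\Psi P=N_uD_u^{-1}$ and $B^\dagger\Delta P=I$, we obtain

$$
XP=D^{-1},\qquad \det D=b,\qquad D(\infty)=I.\tag{B.5}
$$

The matrix $D$ is proper, stable and rational. Both $X$ and $DX$ are transforms of distributions supported in $[0,r]$. None of these objects depends on $h$.

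*Step 4: sharing the cost among the inputs.* Let $\mathcal W$ be the algebra of functions $c_0+\hat y$, where $c_0$ and $y$ are real and $e^{-\alpha t}y\in\mathcal L_1(0,\infty)$ for some $\alpha$. An element with $c_0\ne0$ is invertible in $\mathcal W$, by a Neumann series for large $\alpha$.

The matrix $b^{-1/p}D$ has entries in $\mathcal W$, determinant $1$ and constant part $I$. Gaussian elimination reduces it to a diagonal matrix of determinant $1$. Such a matrix is a product of blocks $\operatorname{diag}(d,d^{-1})$, and each block is a product of elementary matrices. Hence $b^{-1/p}D$ is a finite product of elementary matrices, each equal to the identity plus one off-diagonal entry from $\mathcal W$. This factorization is independent of $h$.

Truncate the kernel of each of these entries to $[0,h]$, and call the resulting product $V$. Then

$$
V\in\mathcal M_{Ch},\qquad V\equiv b^{-1/p}D,\qquad \det V=1,\qquad \sup_{\mathbb C_+}\|V^{-1}\|\le e^{Ch},
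$$

and $V\to I$ at infinity in $\mathbb C_+$. By (B.3) and (B.4), the matrix $U:=fV$ belongs to $\mathcal M_{L/p+ChE}$, satisfies $U\equiv D$, and is invertible on $\mathbb C_+$ with

$$
\ln\sup_{\mathbb C_+}\|U^{-1}\|\le\frac\Gamma p+C\Big(E+h+\frac L{hE}\Big).\tag{B.6}
$$

*Step 5: the feedback.* Let $\phi_\epsilon$ be a smooth probability density supported in $[0,\epsilon]$, where $\epsilon\le1$, and define

$$
K:=\hat\phi_\epsilon\,e^{sh}(D-U)X.
$$

The inverse transform of $(D-U)X$ vanishes before time $h$, because $U\equiv D$. It also vanishes after time $L/p+ChE+r$, because those of $DX$ and $UX$ do. So $K$ has a smooth causal kernel whose memory satisfies (10).

By (B.5),

$$
I-e^{-sh}KP=U_\epsilon D^{-1},\qquad U_\epsilon:=D+\hat\phi_\epsilon(U-D).
$$

As $|s|\to\infty$ in $\mathbb C_+$, we have $D\to I$ and $U-D+e^{-1-sL_1}I\to0$. Since $|\hat\phi_\epsilon|\le1$, it follows that $\|U_\epsilon-I\|\le\frac12$ outside a compact subset of $\mathbb C_+$ that does not depend on $\epsilon$. On that compact set, $U_\epsilon\to U$ uniformly as $\epsilon\to0$.

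For small $\epsilon$, therefore, $U_\epsilon$ is invertible on $\mathbb C_+$ and $\|U_\epsilon^{-1}\|\le2+\sup_{\mathbb C_+}\|U^{-1}\|$. By (3), $\chi=(\det\Delta/b)\det U_\epsilon$ has no zero in $\mathbb C_+$, so $K$ is stabilizing. Finally $S=DU_\epsilon^{-1}$, and (B.6) gives the gain bound in (10). ■

## References

[1] Q. Feng, S. K. Nguang, Stabilization of uncertain linear distributed delay systems with dissipativity constraints, *Systems & Control Letters* 96 (2016).

[2] Q. Feng, S. K. Nguang, W. Perruquetti, Dissipative stabilization of linear systems with time-varying general distributed delays, *Automatica* 122 (2020); arXiv:1901.01956.

[3] M. Barreau, F. Gouaisbaut, A. Seuret, Static state and output feedback synthesis for time-delay systems, arXiv:1711.08666.

[4] D. Braghini, E. S. Tognetti, M. M. Peet, Static output feedback stabilization of linear systems with multiple delays, arXiv:2605.16631.

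[5] M. M. Peet, A convex solution of the $H_\infty$-optimal controller synthesis problem for multidelay systems, *SIAM J. Control Optim.* 58 (2020).

[6] L. Pandolfi, On feedback stabilization of functional differential equations, *Boll. Un. Mat. Ital.* 11 (1975).

[7] A. Z. Manitius, A. W. Olbrot, Finite spectrum assignment problem for systems with delays, *IEEE Trans. Automat. Control* 24 (1979).

[8] K. Engelborghs, M. Dambrine, D. Roose, Limitations of a class of stabilization methods for delay systems, *IEEE Trans. Automat. Control* 46 (2001).

[9] G. J. Silva, A. Datta, S. P. Bhattacharyya, *PID Controllers for Time-Delay Systems*, Birkhäuser, 2005.

[10] V. L. Kharitonov, S.-I. Niculescu, J. Moreno, W. Michiels, Static output feedback stabilization: necessary conditions for multiple delay controllers, *IEEE Trans. Automat. Control* 50 (2005).

[11] D. Dmitrishin, A. Khamitova, Methods of harmonic analysis in nonlinear dynamics, *C. R. Math.* 351 (2013).

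[12] D. C. Youla, J. J. Bongiorno, C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, *Automatica* 10 (1974).

[13] M. C. Smith, K. P. Sondergeld, On the order of stable compensators, *Automatica* 22 (1986).

[14] C. Ganesh, J. B. Pearson, Design of optimal control systems with stable feedback, *Proc. American Control Conference*, 1986.

[15] S. Gumussoy, H. Özbay, Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems, *IEEE Trans. Automat. Control* 54 (2009).

[16] K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, *Int. J. Control* 39 (1984).

[17] G. Pick, Über die konforme Abbildung eines Kreises auf ein schlichtes und zugleich beschränktes Gebiet, *Sitzungsber. Akad. Wiss. Wien* 126 (1917).

[18] M. G. Kreĭn, Sur le problème du prolongement des fonctions hermitiennes positives et continues, *Dokl. Akad. Nauk SSSR* 26 (1940).

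[19] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Mathematics 1569, Springer, 1994.

[20] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[21] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[22] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.
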